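# Settling the Trade-off Between Communication and Speculative Sampling Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling couples a draft token with a target token so that the two agree as often as possible. When the models run on different machines, neither side sees both distributions. Daliri, Musco and Suresh asked how many bits must be exchanged to come within $\varepsilon$ of the best agreement probability. For a vocabulary of size $V$, they showed that $O(\log(V/\varepsilon))$ bits suffice on average.

We show that fewer than **nine bits** on average suffice for an **exactly optimal** coupling, for every vocabulary and every pair of distributions. The protocol builds on pseudorandom acceptance, which He et al. introduced for watermarking. We also determine the cost under two restrictions. With a hard cap on the number of bits, it is $\Theta(\log(1/\varepsilon))$ for every $V\ge3$. With a single message and a large vocabulary, it is $\Theta(\log^3(1/\varepsilon))$. All our protocols preserve both token distributions exactly.

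## 1 Introduction

Large language models are often accelerated by speculative sampling (Leviathan et al., 2023; Chen et al., 2023). A small model proposes a token from a distribution $Q$. A large model keeps or replaces it so that the result follows its own distribution $P$. The proposal survives with probability $1-\mathrm{TV}(P,Q)$, which is optimal. However, the replacement is drawn from a distribution that depends on every entry of both vectors. If the models are separated by a network, transmitting these vectors becomes a bottleneck (Lee and Choi, 2026).

Shared randomness removes part of this cost. Without any communication, it yields agreement with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})$, and this cannot be improved in the worst case (Bavarian et al., 2020). Silence can therefore nearly double the rejection rate. Daliri et al. (2025, Section 1.2) asked how many bits are needed to reach agreement $1-\mathrm{TV}-\varepsilon$. Their protocol sends $O(\log(V/\varepsilon))$ bits in expectation, leaving open whether the dependence on either parameter is necessary.

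Our starting point comes from watermarking. He et al. (2026) observed that the acceptance coin of speculative sampling can be derived from a shared key without changing the output distribution or the acceptance rate. They use this to strengthen a watermark. We use it to avoid transmitting probabilities: once the coin is shared, each party can compare it with its own distribution. Acceptance then becomes a question about membership in two random sets. It turns out that the parties need not even learn the answer. A few counts identify an output that is correct whether or not the draft is accepted.

**Contributions.**

- **Characterizing the trade-off.** We prove matching upper and lower bounds for protocols with a hard bit budget and for protocols with one message. The upper bounds do not depend on the vocabulary.
- **Removing the trade-off.** We reproduce the joint distribution of speculative sampling exactly, with fewer than nine bits in expectation.
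- **Quantifying the value of feedback.** Exact optimality with one message takes $\Omega(V)$ bits, so replies from the target side reduce the cost from linear or more to constant.

| Setting | Daliri et al. (2025) | This paper |
|---|---|---|
| Two-way, expected bits | $O(\log(V/\varepsilon))$ | $<9$, even for $\varepsilon=0$ |
| Two-way, worst-case bits | $O(V\log(V/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ for $V\ge3$ |
| One-way, either measure | $O(V\log(V/\varepsilon))$ | $\Theta(\log^3(1/\varepsilon))$ for $V\ge2/\sqrt\varepsilon$ |

**Paper organization.** Section 2 sets up the problem. Section 3 treats hard budgets and single messages, and Section 4 gives the nine-bit protocol. Appendix A discusses earlier work and the ideas borrowed from it. Appendices B and C contain the proofs.

## 2 Preliminaries

Alice holds a draft distribution $Q$ and Bob holds a target distribution $P$, both on a vocabulary $\mathcal W$ of size $V$. Write
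$$\delta=\mathrm{TV}(P,Q)=\sum_w(P_w-Q_w)_+ .$$
We use $U_A$ for the uniform distribution on a set $A$. Logarithms are in base 2, and implied constants are universal.

**Speculative sampling.** The standard rule draws $a\sim Q$ and sets $b=a$ with probability $\min\{1,P_a/Q_a\}$. Otherwise it draws $b$ from $(P-Q)_+/\delta$. Hence
$$\Pr(a=w,\,b=w')=\min\{P_w,Q_w\}\mathbf 1_{w=w'}+\frac{(Q_w-P_w)_+(P_{w'}-Q_{w'})_+}{\delta},\tag{1}$$
where the last term is omitted if $\delta=0$. This gives $\Pr(a=b)=1-\delta$, the maximum over all couplings.

**Protocols.** The parties share a random key $\zeta$, independent of their inputs. Any private coins are counted as part of it. For each key they follow a deterministic protocol, in which the bits sent so far determine who speaks next and when to stop. Each output depends on that party's input, the key and the transcript. A protocol is *one-way* if only Alice speaks.

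**Definition 2.1 (Communication cost).** An *$\varepsilon$-protocol* produces outputs $a$ for Alice and $b$ for Bob such that, for every input pair,
$$a\sim Q,\qquad b\sim P,\qquad \Pr(a=b)\ge1-\delta-\varepsilon .$$
Its *expected cost* is the supremum over inputs of the mean number of bits sent. Its *worst-case cost* is the supremum of the number of bits over inputs and keys.

**Shared acceptance coins.** Our key contains a unit-intensity Poisson process on $(0,\infty)\times\mathcal W\times(0,1)$. We call a point $(t,w,u)$ a *proposal*, with time $t$, token $w$ and coin $u$. Alice *holds* it if $u<Q_w$, and Bob holds it if $u<P_w$.

For a proposal held by Alice, $u/Q_w$ is uniform, and Bob also holds it exactly when $u/Q_w<P_w/Q_w$. This is the acceptance test of He et al. (2026), in a form that each party can evaluate alone. Proposals held by at least one party have three types.

| Type | Rate in time | Token distribution |
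|---|---|---|
| shared | $1-\delta$ | $\min\{P,Q\}/(1-\delta)$ |
| draft-only | $\delta$ | $(Q-P)_+/\delta$ |
| target-only | $\delta$ | $(P-Q)_+/\delta$ |

The restriction and marking theorems for Poisson processes (Kingman, 1993) give the following.

**Fact 2.1.** The times of the three types form independent Poisson processes with the stated rates. Given all times and types, the tokens are independent with the stated distributions. Alice's times have rate one. Given her times, her pairs $(w,u)$ are independent and uniform on $\{u<Q_w\}$. The same holds for Bob with $P$.

## 3 Characterizing the Trade-off

### 3.1 Two Basic Tools

Our lower bounds use the fact that a nearly optimal coupling rarely disagrees on a token that is not in surplus.

**Lemma 3.1 (Wasted disagreements).** Every $\varepsilon$-protocol satisfies
$$\Pr(a\ne b,\ Q_a\le P_a)\le\varepsilon\qquad\text{and}\qquad\Pr(a\ne b,\ P_b\le Q_b)\le\varepsilon .$$

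Our upper bounds first remove the vocabulary from the problem. Call an input pair *$(n,k)$-flat* if it is $(U_A,U_B)$ for two $k$-element subsets of $[n]$.

**Lemma 3.2 (Reduction to flat inputs).** Let $0<\varepsilon\le1/2$, $k=\lceil36/\varepsilon^2\rceil$ and $n=k^3$. Any $(\varepsilon/2)$-protocol for $(n,k)$-flat inputs yields an $\varepsilon$-protocol for all inputs on any vocabulary, with no additional communication.

### 3.2 Tight Bounds

**A hard budget.** Suppose the parties may interact freely but must stop after a fixed number of bits.

**Theorem 3.1 (Worst-case cost).** Let $0<\varepsilon\le1/2$.

(a) For every $V$, there is an $\varepsilon$-protocol with worst-case cost $O(\log(1/\varepsilon))$.

(b) If $V\ge3$, every $\varepsilon$-protocol has worst-case cost at least $\frac15\log(1/\varepsilon)-O(1)$.

For $V=2$, a shared uniform threshold gives an optimal coupling without communication. Theorem 3.1 covers every larger vocabulary.

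**A single message.** Suppose now that Bob must finish without replying. Alice then has to prepare for a rejection without knowing how far apart the distributions are.

**Theorem 3.2 (One-way cost).**

(a) For every $V$ and $0<\varepsilon\le1/2$, there is a one-way $\varepsilon$-protocol with worst-case cost $O(\log^3(1/\varepsilon))$.

(b) For all sufficiently small $\varepsilon>0$ and all $V\ge2/\sqrt\varepsilon$, every one-way $\varepsilon$-protocol has expected cost $\Omega(\log^3(1/\varepsilon))$.

(c) As $V\to\infty$, every one-way $0$-protocol has expected cost $\Omega(V)$.

Part (a) uses hashing to find a token that only Bob holds. Hash collisions would bias his output, so we cancel their effect exactly with a signed estimator.

## 4 Removing the Trade-off

### 4.1 Exact Coupling through Pseudorandom Acceptance

**Motivation.** Telling Bob which proposal was drafted seems to require a long name, and a short hash of that name seems to introduce error. Both problems disappear if Alice points to a time interval in which she holds exactly one proposal, $x$.

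Suppose Bob also holds exactly one proposal there, $y$. If $x$ is shared, then $y=x$, and acceptance calls for the output $y$. If $x$ is not shared, then $y$ is target-only, because Alice holds nothing else in the interval. Its token then has the distribution required after a rejection. Bob can output $y$ without finding out which case occurred.

**Algorithm description.** Divide time into slots $[i-1,i)$ for $i=1,2,\ldots$. Algorithm 1 follows the argument above and handles the cases where Bob's count is not one.

> **Algorithm 1: Speculative sampling by counting**
>
> 1. For each slot in turn, Alice sends one bit saying whether she holds exactly one proposal there. Let $I$ be the first such slot and $x$ her proposal. She outputs its token.
> 2. Let $K$ be the number of proposals Bob holds in $I$. He sends `0` if $K=1$, `10` if $K\ge2$, and `11` if $K=0$.
> 3. If $K=1$, Bob selects his proposal in $I$.
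> 4. If $K\ge2$, repeat the following. Alice sends one bit naming the half of $I$ that contains $x$, and this half replaces $I$. Bob sends one bit saying whether he still holds at least two proposals in $I$. Once he does not, they stop. He selects his proposal in $I$ if there is one, and otherwise his earliest proposal in the half just discarded.
> 5. If $K=0$, scan the later slots. For each, Alice sends one bit saying whether she holds nothing there. If so, Bob sends one bit saying whether he holds something there. At the first slot with two positive answers, he selects his earliest proposal there and they stop.
> 6. Bob outputs the token of his selected proposal $y$.

**Theorem 4.1 (Nine bits suffice).** For every vocabulary and all $P,Q$, Algorithm 1 terminates almost surely and its outputs have the joint distribution (1). Moreover:

(a) **Unbiasedness:** $a\sim Q$ and $b\sim P$.

(b) **Optimal agreement:** $\Pr(a=b)=1-\mathrm{TV}(P,Q)$.

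(c) **Constant communication:** the expected number of bits, counting both directions, is less than $9$.

Conversely, if $V\ge3$, every $\varepsilon$-protocol has expected cost at least $1-9\varepsilon$.

**Remark 4.1.** The analysis of Algorithm 1 uses only Fact 2.1. It therefore applies to densities with respect to a known $\sigma$-finite measure $\mu$, with proposals drawn at intensity $dt\,\mu(dw)\,du$ over $u>0$. In particular, nine bits suffice for two arbitrary densities on $\mathbb R^d$.

**Remark 4.2.** The key is essential. With private coins alone, the outputs are independent given the transcript. If $P=Q=U_{\mathcal W}$ and the outputs always agree, the transcript must determine the token. This takes at least $\log V$ bits on average.

### 4.2 Consequences

**Corollary 4.1.**

(a) For $0<\varepsilon\le1/2$, a single $\varepsilon$-protocol has expected cost $O(1)$ and worst-case cost $O(\log(1/\varepsilon))$.

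(b) Suppose $m\ge2$ parties hold $P^1,\ldots,P^m$. With fewer than $9(m-1)$ expected bits, they can sample from their own distributions and all agree with the optimal probability $\sum_w\min_iP^i_w$.

**Distributed decoding.** Alice's token is fixed before Bob replies. She can therefore draft several positions ahead, using an independent key at each position. Running Algorithm 1 on successive positions reproduces standard speculative decoding exactly. The tokens themselves must still be sent so that both models can extend their contexts. Beyond that, verification costs fewer than nine expected bits per examined position.

## 5 Conclusion

Placing the acceptance coin in a shared key lets two parties sample an optimal coupling by exchanging a few counts. In expected communication, neither the vocabulary size nor the accuracy matters. Under a hard budget or a single message, accuracy has a price, and we have determined its order.

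Several questions remain. First, the best expected cost for exact coupling lies between one and nine bits. Second, we have not determined the cost for a fixed number of messages greater than one, or for one message when $V$ is much smaller than $1/\sqrt\varepsilon$. Finally, this paper is theoretical and counts bits. Step 5 can be long on the rare occasions when two close distributions cause a rejection, and its effect on latency remains to be measured.

## A Related Work

**Coupling and speculative sampling.** The closest result is Theorem 4 of Daliri et al. (2025), which Theorem 4.1 improves. Shared points under the graph of a distribution are the basis of correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2009). Kobus and Gündüz (2025) and Liu et al. (2026) use exponential races and Poisson processes for speculative decoding. He et al. (2026) introduced pseudorandom acceptance to get around the watermarking obstruction of Hu and Huang (2024). Their algorithm has access to both distributions, and they do not study communication.

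**Sampling with communication.** In channel simulation, the receiver must recover a sample from the sender's distribution, and the cost is governed by a relative entropy (Harsha et al., 2010; Braverman and Rao, 2011; Li and El Gamal, 2018). Here each party keeps its own distribution, and neither has to detect disagreement.

**Borrowed techniques.** Step 4 resembles collision resolution by splitting (Capetanakis, 1979). In Step 5, a search of length about $1/\delta$ is needed with probability about $\delta$. This cancellation is familiar from rejection samplers for maximal couplings (Jacob et al., 2020; Daliri et al., 2025). Theorem 3.1(a) uses the circuit game of Karchmer and Wigderson (1990). Theorem 3.2(a) uses the subsampling idea behind $\ell_0$-samplers (Jowhari et al., 2011). Theorem 3.2(b) and (c) are reductions from the lower bound of Kapralov et al. (2017).

## B Proofs for Section 3

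To *symmetrize* a protocol, relabel the tokens by a shared uniform permutation, run the protocol, and undo the relabeling. This preserves being an $\varepsilon$-protocol and does not increase either cost. On input $(U_A,U_B)$, the distribution of $(a,b)$ becomes invariant under permutations that preserve both $A$ and $B$. For a one-way protocol, the joint distribution of $a$ and the message length is invariant under all permutations that preserve $A$.

### B.1 Proof of Lemma 3.1

The numbers $g_w=\min\{P_w,Q_w\}-\Pr(a=b=w)$ are nonnegative and sum to at most $\varepsilon$. If $Q_w\le P_w$, then
$$\Pr(a=w,\ b\ne w)=Q_w-\Pr(a=b=w)=g_w.$$
Summing over these $w$ gives the first inequality. The second is symmetric. ∎

### B.2 Proof of Lemma 3.2

Extend the key by giving each proposal an independent uniform *name* in $[n]$. Each party lists the first $k$ proposals it holds. A party whose names are not distinct renames its proposals $1,\ldots,k$. Let $A$ and $B$ be the resulting sets of names.

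The parties run the flat protocol on $(U_A,U_B)$ with an independent key. Each outputs the token of the proposal bearing its chosen name. Given both lists, each party thus picks a uniform entry of its own list. By Fact 2.1, $a\sim Q$ and $b\sim P$.

Let $J$ be the number of proposals on both lists. The time interval $[0,k]$ contains $(1-\delta)k$ shared proposals on average. If Alice holds $N$ proposals in this interval, at most $(N-k)_+$ of them are missing from her list. Since $N\sim\mathrm{Poisson}(k)$,
$$\mathbb E(N-k)_+=\tfrac12\mathbb E|N-k|\le\sqrt k/2.$$
The same holds for Bob, so $\mathbb EJ\ge(1-\delta)k-\sqrt k$.

Except with probability $\binom{2k}{2}/n\le2/k$, distinct listed proposals have distinct names. In that case $\mathrm{TV}(U_A,U_B)=1-J/k$, and equal names give equal tokens. Therefore
$$\Pr(a=b)\ge1-\delta-\frac1{\sqrt k}-\frac2k-\frac\varepsilon2\ge1-\delta-\varepsilon.\qquad∎$$

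### B.3 Proof of Theorem 3.1

**Part (a).** By Lemma 3.2, it suffices to give a $0$-protocol for $(n,k)$-flat inputs with worst-case cost $O(\log n)$.

The sorting networks of Ajtai et al. (1983) give a circuit of depth $O(\log n)$ that tests whether a subset of $[n]$ has at least $k$ elements. Its inputs are the membership bits, and its gates are two-input AND and OR gates.

Alice draws $a\sim U_A$ and sends it. Bob says whether $a\in B$, and if so he outputs $a$.

Otherwise they walk down the circuit from its output, always staying at a node with value $0$ on $A\setminus\{a\}$ and value $1$ on $B$. The output node has this property. At an AND gate, Alice names a child that is $0$ for her, and both children are $1$ for Bob. At an OR gate, Bob names a child that is $1$ for him, and both children are $0$ for Alice.

After $O(\log n)$ bits they reach an element $b\in B$ outside $A\setminus\{a\}$, which Bob outputs. Since $a\notin B$, we have $b\in B\setminus A$. Thus
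$$a\sim U_A,\qquad b=a\ \text{ if }a\in B,\qquad b\in B\setminus A\ \text{ otherwise}.\tag{2}$$

Now symmetrize. Bob outputs each element of $A\cap B$ with probability $1/k$. The remaining mass is $|A\setminus B|/k=|B\setminus A|/k$, and it is spread evenly over $B\setminus A$. Hence $b\sim U_B$ and $\Pr(a=b)=|A\cap B|/k=1-\delta$.

**Part (b).** Let the worst-case cost be $c$, and put $n=\lfloor(128\varepsilon)^{-1/5}\rfloor$. We may assume $n\ge1$. Consider the following distributions on three tokens:
$$R^{i,j}=\frac1{2n}(i,\ j,\ 2n-i-j),\qquad0\le i,j\le n.$$

Call a key *clean* if neither event of Lemma 3.1 occurs on any pair of these inputs. By a union bound, a key fails to be clean with probability at most $2\varepsilon(n+1)^4\le32\varepsilon n^4$. Under a clean key,
$$a\ne b\quad\Longrightarrow\quad Q_a>P_a\ \text{ and }\ P_b>Q_b.\tag{3}$$

For $1\le i,j\le n$, let *instance $(i,j)$* be $(Q,P)=(R^{i,j-1},R^{i-1,j})$. It has $\delta=1/(2n)$. If $D$ counts the instances on which the outputs differ, then $\mathbb ED\ge n/2$.

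Fix a clean key. By (3), an instance with different outputs has $(a,b)=(1,2)$. Suppose two such instances, $(i,j)$ and $(i',j')$, have the same transcript. Give Alice her input from the first and Bob his input from the second. By induction over the bits sent, the transcript is unchanged, so the outputs are again $(1,2)$.

Applying (3) to this pair $(R^{i,j-1},R^{i'-1,j'})$ gives $i\ge i'$ and $j'\ge j$. Exchanging the two instances gives the reverse inequalities, so they coincide.

There are at most $2^c$ transcripts, so $D\le2^c$ for every clean key. Consequently,
$$n/2\le\mathbb ED\le2^c+32\varepsilon n^6\le2^c+n/4.$$
This gives $c\ge\log n-2=\frac15\log(1/\varepsilon)-O(1)$. ∎

### B.4 Proof of Theorem 3.2(a)

We construct a one-way $(\varepsilon/2)$-protocol for the flat inputs of Lemma 3.2. Identify $[n]$ with $\mathbb Z_n$, and set
$$\ell=\lceil\log n\rceil,\qquad r=\lceil11\ln(4/\varepsilon)\rceil,\qquad m=\ell r,\qquad\gamma=\varepsilon/4.$$
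For each $j\in[\ell]$, the key supplies $r$ random subsets of $[n]$, each containing every element with probability $2^{-j}$. All these choices are independent. Call the subsets $T_1,\ldots,T_m$.

**Step 1: an ideal decoder.** Alice draws $a\sim U_A$ independently of the subsets. She sends $a$ and the $m$ sums $\sum_{x\in A\cap T_i}x \bmod n$. Bob computes
$$x_i=\sum_{x\in B\cap T_i}x-\sum_{x\in A\cap T_i}x\pmod n.$$
Suppose for now that he also knows the bits
$$e_0=\mathbf 1[A=B],\qquad e_i=\mathbf 1\big[A\cap T_i=(B\cap T_i)\setminus\{x_i\}\big].$$

For any $f\in\{0,1\}^{m+1}$, call an index $i\ge1$ *usable* if $f_i=1$ and $x_i\in B\cap T_i$. Let $W(f)$ be the distribution on $B$ produced by this rule:

- If $a\in B$, and either $f_0=1$ or some index is usable, output $a$.
- If $a\notin B$ and some index is usable, output $x_i$ for the first usable $i$.
- In all other cases, output a uniform element of $B$.

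We analyze the rule at $f=e$. If $A=B$, it outputs $a$, which is uniform on $B$.

Suppose $A\ne B$. Then $i$ is usable exactly when $T_i\cap(A\triangle B)$ consists of one element of $B\setminus A$, and that element is $x_i$. The event $G$ that some index is usable is independent of $a$. Given $G$, the first usable $x_i$ is independent of $a$ and, by symmetry, uniform on $B\setminus A$. Since $|A\setminus B|=|B\setminus A|$, Bob's output is uniform on $B$ given $G$. It is also uniform given the complement of $G$.

Let $d=|A\triangle B|\ge2$. Choose $j\in[\ell]$ with $2^{j-1}<d\le2^j$, and put $p=2^{-j}$. A subset at this level is usable with probability
$$\frac d2\,p(1-p)^{d-1}\ge\frac14(1-p)^{1/p-1}>\frac1{11}.$$
Hence $\Pr(G)\ge1-\varepsilon/4$. In both cases, the ideal decoder has exact marginals and agreement probability at least $1-\delta-\varepsilon/4$.

**Step 2: hashing without bias.** The key supplies independent uniformly random linear maps $h_i:\mathbb F_2^n\to\mathbb F_2^s$ for $0\le i\le m$, applied to indicator vectors. Alice sends $h_0(A)$ and each $h_i(A\cap T_i)$. Bob compares these with the hashes of his corresponding sets, obtaining match bits $\tilde e_i$.

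Condition on $a$ and the subsets. The bits $\tilde e_i$ are independent. If $e_i=1$, then $\tilde e_i=1$. If $e_i=0$, then $\tilde e_i=1$ with probability exactly $q=2^{-s}$. So $z_i=(\tilde e_i-q)/(1-q)$ has mean $e_i$. Bob forms the signed vector
$$\widetilde W=\sum_{f\in\{0,1\}^{m+1}}W(f)\prod_{i:f_i=1}z_i\prod_{i:f_i=0}(1-z_i).$$
By independence, its conditional mean is $W(e)$.

The coefficients of the vectors $W(f)$ sum to one. Their absolute values sum to
$$\prod_i\big(|z_i|+|1-z_i|\big)\le\Big(\frac{1+q}{1-q}\Big)^{m+1}.$$
Choose $s=O(\log(mk/\gamma))$ so that this is at most $1+\gamma/k$. Then the entries of $\widetilde W$ sum to one, and each is at least $-\gamma/k$. It follows that $(1-\gamma)\widetilde W+\gamma U_B$ is always a probability distribution. Bob samples $b$ from it.

Given $a$ and the subsets, $b$ has distribution $(1-\gamma)W(e)+\gamma U_B$. By Step 1, $b\sim U_B$ exactly and $\Pr(a=b)\ge1-\delta-\varepsilon/2$. The message has $(m+1)(\ell+s)=O(\log^3(1/\varepsilon))$ bits. ∎

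### B.5 Proof of Theorem 3.2(b) and (c)

We use the following result.

> **Theorem (Kapralov et al., 2017).** Alice holds $X\subseteq[m]$ and Bob holds $Y\subsetneq X$. Suppose that, with shared randomness and one message from Alice, Bob outputs an element of $X\setminus Y$ with failure probability at most $\eta\le1/2$ on every such input. Then the worst-case message length is
> $$\Omega\Big(\min\Big\{m,\ \log(1/\eta)\,\log^2\frac{m}{\log(1/\eta)}\Big\}\Big).$$

Take a one-way $\varepsilon$-protocol with expected cost $C$ on at least $2m$ tokens, and symmetrize it. Given $X$ and $Y$, the parties form
$$A=([m]\setminus X)\cup\{m+1,\ldots,m+|X|\},$$
$$B=([m]\setminus Y)\cup\{m+1,\ldots,m+|Y|\}.$$
Both sets have size $m$, and $B\setminus A=X\setminus Y$. Alice also knows one element of $A\setminus B$, namely $v=m+|X|$.

Consider the protocol on $(U_A,U_B)$. Call a key *good* if $a=v$ and the message has at most $2C$ bits. Since the protocol is one-way, Alice can recognize good keys alone. By symmetry, the expected message length given $a=v$ equals its unconditional expectation. Markov's inequality then shows that a key is good with probability at least $1/(2m)$.

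If $a=v$ and $b\in A\cap B$, then $a\ne b$ and $P_b=Q_b$. By Lemma 3.1, this has probability at most $\varepsilon$. Given a good key, Bob's output therefore lies in $X\setminus Y$ except with probability $2m\varepsilon$.

Now let the parties share $m^2$ independent keys. Alice sends the index of the first good key, followed by her message for that key. This uses at most $2C+2\log m+O(1)$ bits. Including the chance that no key is good, the failure probability is at most
$$e^{-m/2}+2m\varepsilon.$$

For (b), take $m=\lfloor\varepsilon^{-1/2}\rfloor$. The failure probability is at most $3/m$, so the cited theorem gives $C=\Omega(\log^3m)$.

For (c), take $m=\lfloor V/2\rfloor$. The failure probability is at most $2^{-m/4}$, so $C=\Omega(m)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Alice chooses $x$ using only her own times. By Fact 2.1, $x$ is shared with probability $1-\delta$, independently of those times and of the target-only process.

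**Communication.** A slot contains exactly one of Alice's proposals with probability $1/e$. Step 1 therefore costs $e$ bits on average.

For $j\ge0$, let $I_j$ be the dyadic interval of length $2^{-j}$ containing the time of $x$. Let $K_j$ be the number of proposals Bob holds in it. Since $x$ is Alice's only proposal in $I_0$,
$$K_j\sim\mathrm{Bernoulli}(1-\delta)+\mathrm{Poisson}(\delta2^{-j}),\tag{4}$$
with independent summands.

In particular, $\Pr(K_0=1)=e^{-\delta}(1-\delta+\delta^2)$. Its derivative is $-e^{-\delta}(1-\delta)(2-\delta)\le0$, so it is at least $1/e$ on $[0,1]$. Step 2 thus costs at most $2-1/e$ bits on average.

Step 4 uses two bits for each $j\ge0$ with $K_j\ge2$. By (4),
$$\Pr(K_j\ge2)\le\mathbb E\binom{K_j}{2}=(1-\delta)\delta2^{-j}+\tfrac12\delta^24^{-j}.$$
Summing over $j$ and multiplying by two bounds its expected cost by $4\delta-\frac83\delta^2$.

Step 5 is reached with probability $\Pr(K_0=0)=\delta e^{-\delta}$, so it never occurs if $\delta=0$. Suppose $\delta>0$. The later slots are independent of everything examined so far. Each costs $1+1/e$ bits on average and ends the scan with probability $e^{-1}(1-e^{-\delta})$. By Wald's identity, Step 5 contributes
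$$\delta e^{-\delta}\,\frac{e+1}{1-e^{-\delta}}=\frac{(e+1)\delta}{e^\delta-1}\le\frac{e+1}{1+\delta/2}\le(e+1)\Big(1-\frac\delta3\Big).$$

The total is at most
$$2e+3-\frac1e+\Big(4-\frac{e+1}3\Big)\delta-\frac83\delta^2\ \le\ 8.07+2.77\,\delta-\frac83\delta^2\ <\ 8.8.$$
This proves (c) and almost sure termination.

**Joint distribution.** We claim that
$$y=x\ \text{ if $x$ is shared},\qquad y\text{ is target-only otherwise}.\tag{5}$$

If $x$ is shared, Bob holds it and it always remains in the current interval. His count there never falls to zero. He therefore selects the sole remaining proposal, which is $x$.

If $x$ is draft-only, every proposal Bob holds in $I_0$ is target-only, because Alice holds nothing else there. This covers Steps 3 and 4. In Step 5, Bob selects from a slot where Alice holds nothing, so his proposal is again target-only. This proves (5).

The choices of $x$ and $y$ depend only on times and types. Condition on these and apply Fact 2.1. If $x$ is shared, the common output has distribution $\min\{P,Q\}/(1-\delta)$. Otherwise the outputs are independent, with distributions $(Q-P)_+/\delta$ and $(P-Q)_+/\delta$. The two cases have probabilities $1-\delta$ and $\delta$. This gives (1), and hence (a) and (b).

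**The converse.** Let each input range over the three distributions that are uniform on a two-element subset of $\{1,2,3\}$. Fix a key under which nothing is sent. Ignoring a null set of keys, each output lies in the support of the corresponding input.

If the parties answer differently on some common input, then $a\ne b$ and $Q_a=P_a$ there. Otherwise they use the same selection rule. This rule makes three selections in total, an odd number, so some token $w$ is selected from exactly one of the two subsets containing it. Give that subset to Alice and the other to Bob. Again $a\ne b$ and $Q_a=P_a$.

By Lemma 3.1 and a union bound over the nine input pairs, such keys have probability at most $9\varepsilon$. Under every other key, at least one bit is sent on every input. ∎

### C.2 Proof of Corollary 4.1

**Part (a).** By Lemma 3.2, it suffices to treat $(n,k)$-flat inputs. Run Algorithm 1 for at most $\ell=\lceil\log n\rceil$ bits. If it has not finished, switch to the circuit protocol of Section B.3, keeping the token $a$ that Algorithm 1 assigns to Alice.

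On flat inputs, $x$ is shared exactly when its token lies in $B$, and target-only tokens lie in $B\setminus A$. By (5), property (2) holds whether or not the switch occurs. Symmetrizing the combined protocol therefore gives a $0$-protocol, as in Section B.3.

Its worst-case cost is $O(\ell)=O(\log(1/\varepsilon))$. By Markov's inequality, the switch has probability at most $9/\ell$. The expected cost is thus at most $9+(9/\ell)\,O(\ell)=O(1)$.

**Part (b).** Party 1 plays Alice in Algorithm 1 with each other party, always using the same key. She selects the same proposal $x$ every time. By Fact 2.1, all parties hold $x$ with probability $\sum_w\min_iP^i_w$, and by (5) they then all select it.

No coupling does better, since all parties can output $w$ with probability at most $\min_iP^i_w$. The marginals and the cost follow from Theorem 4.1. ∎
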